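\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\pf}[1]{\par\vspace{2mm}\noindent\textbf{Proof of #1}\\}

\begin{document}

\title{Exact Sparse Recovery via Weighted $\ell_1$ Minimization:\\ An Unconditional RIC Bound of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $a>4/3$, the bound $\delta_{ak}<\sqrt{(a-1)/a}$ on the restricted isometry constant (RIC) is sharp for the recovery of $k$-sparse signals by $\ell_1$ minimization. Zhou, Xiu, Wang and Kong showed that a weight chosen from the null space raises the bound to $\sqrt{(a-1)/(a-1+\gamma^2)}$. They need an extra assumption on the null space to have $\gamma<1$, and the $\gamma$ they construct always exceeds $1-1/k$. We remove the assumption and find the optimal order of $1-\gamma$. For $k\ge3$ and every $m\times n$ matrix of rank $m<n$ with
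$$\delta_{ak}\le\sqrt{\frac{a-1}{a-1+\gamma^2}},\qquad \gamma=1-c\left(\frac1k+\frac km+\frac1{n-m}\right),$$
there is one weight for which weighted $\ell_1$ minimization recovers all $k$-sparse signals. Here $c>0$ depends only on $a$, and no information about the signal is used. In particular, when $m=O(k)$ the sharp $\ell_1$ bound is exceeded by a constant. A gain of order $1/k$ is already achieved by an explicit function of the column norms. Finally, we construct matrices on which every weight fails. They show that the gain is optimal up to a constant factor whenever $m$ is at least a constant multiple of $k\log(en/k)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing, initiated by Donoho \cite{D}, Cand\`es, Romberg and Tao \cite{CRT} and Cand\`es and Tao \cite{CT}, studies how a sparse signal can be reconstructed from few linear measurements; see the monograph \cite{FR}. Given $\Phi\in\R^{m\times n}$ with $m<n$ and $b\in\R^m$, one would like to solve the \emph{$\ell_0$ minimization}
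\begin{equation}\label{l0}\min\|x\|_0\quad\text{s.t.}\quad\Phi x=b,\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. As this problem is intractable in general, it is usually replaced by the \emph{$\ell_1$ minimization}
\begin{equation}\label{l1}\min\|x\|_1\quad\text{s.t.}\quad\Phi x=b.\end{equation}
This paper concerns the \emph{weighted $\ell_1$ minimization}
\begin{equation}\label{lw}\min\|\omega\circ x\|_1\quad\text{s.t.}\quad\Phi x=b,\end{equation}
where $\|\omega\circ x\|_1=\sum_i\omega_i|x_i|$ and all $\omega_i>0$. The weight may depend on $\Phi$, but not on $b$. We ask how much more (\ref{lw}) can recover than (\ref{l1}), measured by the following quantity from \cite{CT}.

\begin{Definition}[RIC]
The restricted isometry constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ whenever $\|x\|_0\le s$.
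\end{Definition}

For (\ref{l1}) the answer is known. All $k$-sparse signals are recovered if $\delta_{ak}<\sqrt{(a-1)/a}$ with $a\ge4/3$, by Cai and Zhang \cite{CZ}, or if $\delta_{ak}<a/(4-a)$ with $2\le ak<4k/3$, by Zhang and Li \cite{ZL}. Both bounds are sharp \cite{DG,CZ}. The same thresholds were recently shown to govern the LASSO \cite{Z26}.

Most work on (\ref{lw}) takes the weight from information about the signal. This may be a support estimate or a prior distribution \cite{KXAH,FMSY,MS,NSW,GCN}, or an earlier reconstruction \cite{CWB,KXAH2}. Weights that depend only on $\Phi$ were considered by Juditsky and Nemirovski \cite{JN}, in connection with verifiable recovery conditions. The work closest to ours is that of Zhou, Xiu, Wang and Kong \cite{ZXWK}. Let $\varrho_0$ be the maximum of $\|h_T\|_1/\|h\|_1$ over nonzero null vectors $h$ and sets $T$ of size $k$. Suppose that it is attained at a \emph{unique} set $T_0$, and let $\varrho_1$ be the maximum over $T\ne T_0$. They put a weight $\gamma\in(\varrho_1/\varrho_0,1)$ on $T_0$ and the weight $1$ elsewhere, and prove exact recovery under
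\begin{equation}\label{old}\delta_{ak}<\sqrt{\frac{a-1}{a-1+\gamma^2}}.\end{equation}
If $T_0$ is not unique they take $\gamma=1$, and nothing is gained. If it is unique, exchanging the index of the smallest entry on $T_0$ shows that $\varrho_1\ge(1-1/k)\varrho_0$. Hence this choice has $\gamma>1-1/k$, and the gain over $\sqrt{(a-1)/a}$ is $O(1/k)$. To our knowledge, no earlier result shows that weights raise the sharp bound for all matrices.

Put
\begin{equation}\label{g}g=\frac1k+\frac km+\frac1{n-m}.\end{equation}
For $a>4/3$ and $k\ge3$, our contributions are the following.
\begin{itemize}
\item For a suitable weight, (\ref{old}) guarantees recovery with $\gamma=1-cg$, with no further assumption on $\Phi$ (Theorem \ref{main}). The gain is at least of order $1/\log(en/k)$ when $m=O(k\log(en/k))$, and it is a constant when $m=O(k)$.
\item The value $\gamma=1-c/k$ is achieved by an explicit weight computed from the column norms (Theorem \ref{explicit}).
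\item No choice of weight guarantees a gain of larger order than $g$ (Theorem \ref{sharp}).
\end{itemize}

Section II defines the weight and gives a dual description of the matrices for which no good weight exists. Section III states the RIC bounds, and Section IV shows that their order is optimal. Section V concludes, and the proofs are collected in the last section.

\emph{Conventions.} We fix a rational number $a>4/3$. The integer $k\ge3$ is such that $s=ak$ is an integer, and
$$r=s-k,\qquad \kappa=\frac kr=\frac1{a-1},\qquad \mu=\sqrt{1+\kappa}-1 .$$
Thus $\kappa=\mu(\mu+2)$, and $a>4/3$ means $\mu<1$. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $a$. We assume that $\Phi$ has rank $m$. This loses nothing, since only $\Phi^T\Phi$ matters. If $\delta_s<1$, then $s\le m$ and so $g\le3$. The null space is $\mathcal N(\Phi)$ and the $i$th column is $\Phi_i$. The vector $x_T$ equals $x$ on $T$ and vanishes on the complement $T^C$. We write $|x|=(|x_i|)_i$ and $x(T)=\sum_{i\in T}x_i$.

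\section{Weighted Null Space Property}

\begin{Definition}[WNSP]
The matrix $\Phi$ has the weighted null space property of order $k$ for $\omega$ if $\|\omega\circ h_T\|_1<\|\omega\circ h_{T^C}\|_1$ for all $h\in\mathcal N(\Phi)\setminus\{0\}$ and all $|T|\le k$.
\end{Definition}

The WNSP holds if and only if every $k$-sparse $x$ is the unique solution of (\ref{lw}) with $b=\Phi x$ \cite{KXAH,ZXWK}. We use a quantitative form of it. A \emph{pair} $(h,T)$ consists of a vector $h\in\mathcal N(\Phi)$ with $\|h\|_1=2k$ and a set $T$ of size $k$. Its \emph{head} $p$, \emph{tail} $q$ and \emph{imbalance} $t$ are defined by
$$p=\frac{|h_T|}k,\qquad q=\frac{|h_{T^C}|}k,\qquad \|p\|_1=1-t,\qquad\|q\|_1=1+t .$$
We define the \emph{margin} of a weight, and choose the weight that maximizes it:
\begin{equation}\label{wstar}
\mar(\omega)=\min_{(h,T)}\ip{\omega}{q-p},\qquad \omega^*\in\operatorname*{argmax}_{\omega\in[1/2,1]^n}\mar(\omega).
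\end{equation}
The WNSP says that $\mar(\omega)>0$. The weight $\omega^*$ depends only on $k$ and $\mathcal N(\Phi)$. By a standard argument, a positive margin also gives stability.

\begin{Lemma}\label{stable}
Let $\omega\in[1/2,1]^n$ and $\mar(\omega)\ge\eta>0$. For every $x\in\R^n$, every solution $\hat x$ of $(\ref{lw})$ with $b=\Phi x$ satisfies
$$\|\hat x-x\|_1\le\frac4\eta\min_{|T|=k}\|x_{T^C}\|_1 .$$
\end{Lemma}

If no weight has a good margin, then some mixture of pairs has heads that almost cover its tails.

\begin{Lemma}\label{dual}
If $\mar(\omega^*)\le\eta$, there is a random pair, taking finitely many values, such that
$$\E t\le\eta/2\qquad\text{and}\qquad \ip f{\E p-\E q}\le2\eta-4\E t\quad\text{for all }f\in[0,1]^n .$$
\end{Lemma}

\section{Restricted Isometry Property}

In the three lemmas of this section we assume
\begin{equation}\label{hyp}
0<\eta\le\frac12,\qquad\gamma=1-\eta,\qquad\delta_{ak}\le\delta:=\sqrt{\frac{a-1}{a-1+\gamma^2}} .
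\end{equation}
The first lemma is essentially the estimate of Cai and Zhang \cite{CZ}, which also underlies (\ref{old}).

\begin{Lemma}\label{basic}
For all $h\in\mathcal N(\Phi)$ and all $|H|<s$,
\begin{equation}\label{cz}\gamma^2\kappa\,(s-|H|)\,\|h_H\|_2^2\le\|h_{H^C}\|_1^2 .\end{equation}
In particular, every pair has $t\ge-\eta$.
\end{Lemma}

We call $\eps=t+2\eta$ the \emph{defect} of a pair. By Lemma \ref{basic}, $\eps\ge\max\{\eta,|t|\}$. A pair of small defect nearly attains equality in (\ref{cz}), and the next two lemmas show that its head and its tail then occupy different kinds of coordinates. Define $d\in[0,1]^n$ by
\begin{equation}\label{d}d_i=1-\frac{\|\Phi_i\|_2^2}{1+\delta}.\end{equation}
The first difference is that the columns in the head are shorter on average.

\begin{Lemma}\label{column}
There are constants $0<\beta<1$ and $c_1>0$ such that every pair satisfies
$$\ip dq\le\beta\ip dp+O(\eps),\qquad \ip dp\ge\frac{c_1}k-O(\eps).$$
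\end{Lemma}

The second is that a tail cannot be covered by heads that come from a subspace of small dimension.

\begin{Lemma}\label{core}
There are constants $k_0$, $\eps_0>0$ and $0<\alpha<1/2$ such that the following holds for $k\ge k_0$. Define the core of a pair as $K=\{i\in T:\,||h_i|-1|\le\alpha\}$ if $\eps\le\eps_0$, and as $K=\emptyset$ otherwise. Then $|K|\ge k(1-O(\eps))$. Moreover, let $W$ be the union of the cores of any family of pairs whose vectors lie in a subspace of dimension at most $M$, where $M\ge1$. Then every pair satisfies
$$q(W)=O\Big(\sqrt{M(\eps+\ip dp)}\Big).$$
\end{Lemma}

When $\eta$ is small compared with $g$, these two lemmas rule out the mixture in Lemma \ref{dual}. This gives the main result.

\begin{Theorem}\label{main}
There is a constant $c=c(a)\in(0,1/6]$ with the following property. Let $k\ge3$, and let $\Phi\in\R^{m\times n}$ have rank $m$, where $k\le m<n$. If
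\begin{equation}\label{new}
\delta_{ak}\le\sqrt{\frac{a-1}{a-1+\gamma^2}},\qquad\gamma=1-c\left(\frac1k+\frac km+\frac1{n-m}\right),
\end{equation}
then $\mar(\omega^*)>1-\gamma$. In particular, every $k$-sparse $x$ is the unique solution of $(\ref{lw})$ with $\omega=\omega^*$ and $b=\Phi x$.
\end{Theorem}

For the first term of $g$ there is no need to solve (\ref{wstar}).

\begin{Theorem}\label{explicit}
There are constants $c',c_0\in(0,1/2]$ such that, if $k\ge3$ and $(\ref{hyp})$ holds with $\eta=c'/k$, then the weight
$$\omega_i=1-c_0+c_0\frac{\|\Phi_i\|_2^2}{1+\delta},\qquad i=1,\dots,n,$$
has $\mar(\omega)\ge\eta$. In particular, $(\ref{lw})$ with this weight recovers every $k$-sparse signal.
\end{Theorem}

Table \ref{tab} compares these bounds with the earlier ones.

\begin{table}[h]
\caption{Gain in the bound on $\delta_{ak}$ over $\sqrt{(a-1)/a}$.}\label{tab}
\centering\renewcommand{\arraystretch}{1.3}
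\begin{tabular}{l|l l l}\hline
Result&Weight&Extra assumption&Gain\\\hline
\cite{CZ}&constant&none&$0$\\
\cite{ZXWK}&$\gamma>\varrho_1/\varrho_0$ on $T_0$&$T_0$ is unique&$O(1/k)$, depending on $\Phi$\\
Theorem \ref{explicit}&from column norms&none&$\Theta(1/k)$\\
Theorem \ref{main}&$\omega^*$&none&$\Theta(1/k+k/m+1/(n-m))$\\\hline
\end{tabular}
\end{table}

For an example we use a construction from \cite{DG,CZ}. Let $\Pi$ be the orthogonal projector onto a subspace $V$, and suppose that $\|\Pi x\|_2^2\le\vartheta\|x\|_2^2$ for all $s$-sparse $x$, where $\vartheta<1$. If the rows of $U$ form an orthonormal basis of $V^\perp$, then
\begin{equation}\label{proj}
\Phi_V=\sqrt{\frac2{2-\vartheta}}\,U\quad\text{has null space $V$ and}\quad\delta_s\le\frac\vartheta{2-\vartheta}.
\end{equation}
At $\vartheta_0=2/(\mu+2)$ this bound equals $1/(1+\mu)=\sqrt{(a-1)/a}$.

\begin{Example}
Let $h$ have $k$ entries equal to $1$ and $\lceil k/\mu\rceil$ entries equal to $x=k/\lceil k/\mu\rceil$. Let $V=\R h$, and let $\Phi$ be block diagonal with two blocks $\Phi_V$.
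\end{Example}
\noindent We may take $\vartheta=(1+x^2/\kappa)/(1+x)$. This function of $x$ has its minimum $\vartheta_0$ at $\mu$, and $x=\mu+O(1/k)$. Hence $\delta_{ak}\le\sqrt{(a-1)/a}+O(k^{-2})$. Half of the $\ell_1$ norm of $h$ lies on $k$ entries, so (\ref{l1}) fails. Each block contains a maximizing set $T_0$, so \cite{ZXWK} allows only $\gamma=1$ and does not apply. For large $k$, both Theorems \ref{main} and \ref{explicit} apply.\qed

\begin{Remark}
If $m\le ck^2$, the $\gamma$ in $(\ref{new})$ is less than $1-1/k$. Then $(\ref{new})$ is a weaker requirement than $(\ref{old})$ for every $\gamma>\varrho_1/\varrho_0$. The argument of \cite{ZXWK} also works for a smaller $\gamma$ if one assumes that $T_0$ remains a maximizer after weighting. We do not claim to contain that conditional statement. By Theorem \ref{sharp}, a gain of larger order than ours always needs some extra assumption.
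\end{Remark}

\begin{Remark}
The constants given by our proofs are effective but small, and we have not optimized them. Like the weight of \cite{ZXWK}, $\omega^*$ is defined by a combinatorial problem over the null space, and we do not claim that it can be computed efficiently. The weight of Theorem \ref{explicit} takes $O(mn)$ operations.
\end{Remark}

\section{Optimality of the Bound}

The counterexamples of \cite{DG,CZ} rest on a single null vector, and Theorem \ref{main} shows that weights can repair such matrices. To defeat all weights at once, we arrange many orthogonal null vectors so that their heads cover their tails.

\begin{Lemma}\label{design}
There is an integer constant $M_0$ such that, for every integer $M$ with $M_0\le M\le k$, there is a matrix of full row rank with $O(Mk)$ columns, nullity $O(M)$ and
$$\delta_{ak}\le\sqrt{\frac{a-1}a}+O\Big(\frac1M\Big),$$
which fails the WNSP of order $k$ for every weight.
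\end{Lemma}

\begin{Theorem}\label{sharp}
There is a constant $C=C(a)$ such that, whenever $k\le m<n$ and $m\ge Ck\log(en/k)$, some $\Phi\in\R^{m\times n}$ of rank $m$ satisfies
$$\delta_{ak}\le\sqrt{\frac{a-1}a}+C\left(\frac1k+\frac km+\frac1{n-m}\right)$$
and fails the WNSP of order $k$ for every weight.
\end{Theorem}

Let $\delta^\star(k,m,n)$ be the infimum of $\delta_{ak}$ over the $m\times n$ matrices of rank $m$ for which no weight recovers all $k$-sparse signals. In the range of Theorem \ref{sharp}, our two bounds combine to
\begin{equation}\label{theta}
\delta^\star(k,m,n)=\sqrt{\frac{a-1}a}+\Theta\left(\frac1k+\frac km+\frac1{n-m}\right).
\end{equation}

\begin{Remark}
The restriction $a>4/3$ is necessary. For $a\le4/3$, apply $(\ref{proj})$ with $\vartheta=a/2$ to the line spanned by a vector with $2k$ equal nonzero entries. Then $\delta_{ak}\le a/(4-a)$, and two different $k$-sparse vectors have the same measurements. So no decoder improves on the bounds of \cite{CZ,ZL} in that range.
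\end{Remark}

\section{Conclusion}

For every order $a>4/3$, a weight that depends only on the measurement matrix raises the sharp RIC bound of $\ell_1$ minimization, with no assumption on the null space. The size of the gain is given by (\ref{theta}). With $m=O(k\log(en/k))$ measurements it is at least of order $1/\log(en/k)$. The best constants in (\ref{theta}) remain open, and so does the question whether a gain of order $k/m$ can be achieved by a weight computable in polynomial time.

\section{Appendix}

\pf{Lemma \ref{stable}}
Let $h=\hat x-x$ and $|T|=k$. By homogeneity, the inequality $\|\omega\circ\hat x\|_1\le\|\omega\circ x\|_1$ and the triangle inequality,
$$\frac\eta2\|h\|_1\le\|\omega\circ h_{T^C}\|_1-\|\omega\circ h_T\|_1\le2\|\omega\circ x_{T^C}\|_1\le2\|x_{T^C}\|_1 .$$
This is the claim.\qed

\pf{Lemma \ref{dual}}
The vectors $q-p$ of all pairs form a compact set. Apply the minimax theorem to its convex hull and the cube $[1/2,1]^n$. It gives a finite convex combination $\E(q-p)$ with $\ip\omega{\E(q-p)}\le\eta$ for all $\omega$ in the cube. Since $\ip{\mathbf 1}{q-p}=2t$, the choices $\omega=\mathbf1$ and $\omega=\mathbf1-f/2$ give the two claims.\qed

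\vspace{3mm}
The proofs for Section III use the following form of the polytope representation of \cite{CZ}. It is known as pivotal sampling \cite{DT} or dependent rounding \cite{S}.

\begin{Lemma}\label{round}
Let $\pi\in[0,1]^n$ have integer sum $j$. There is a random set $R$ of size $j$ with $\Prob(i\in R)=\pi_i$ for all $i$ and $\Prob(i,l\in R)\le\pi_i\pi_l$ for all $i\ne l$.
\end{Lemma}
\begin{proof}
If $\pi$ is not integral, it has two fractional coordinates. Vary these two within $[0,1]$, keeping their sum fixed, and move to one of the two ends of this segment, with probabilities that preserve the mean. The product of the two coordinates is concave on the segment, and every other product of two distinct coordinates is affine. So no such product increases in expectation. Each step makes one more coordinate integral, and the process ends at the indicator vector of $R$.
\end{proof}

From here to the end of the proof of Theorem \ref{explicit} we assume (\ref{hyp}). Put
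$$P=I-\frac{\Phi^T\Phi}{1+\delta},\qquad Q(x)=\ip x{Px},\qquad D(x)=\sum_id_ix_i^2,\qquad\nu=\frac1\delta-1,\qquad\theta=\frac{2\delta}{1+\delta}=\frac2{\nu+2}.$$
Then $P_{ii}=d_i$, $\nu(\nu+2)=\gamma^2\kappa$, $0<\nu\le\mu$, $\theta<1$, and
\begin{equation}\label{P}
Ph=h\quad\text{for }h\in\mathcal N(\Phi),\qquad 0\le Q(x)\le\theta\|x\|_2^2\quad\text{for }\|x\|_0\le s .
\end{equation}
The form $Q$ need not be positive semidefinite on $\R^n$. We use its convexity and the Cauchy--Schwarz inequality only on sets of at most $s$ coordinates. The next lemma is the computation of \cite{CZ} with its remainder term kept.

\begin{Lemma}\label{identity}
Let $h\in\mathcal N(\Phi)$, $|H|<s$ and $u=h_H$. Let $v$ be a random $(s-|H|)$-sparse vector, taking finitely many values, supported in $H^C$ and with $\E v=h_{H^C}$. Then
$$0\le\E Q(\nu u-v)\le\theta\big(\E\|v\|_2^2-\gamma^2\kappa\|u\|_2^2\big).$$
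\end{Lemma}
\begin{proof}
We have $Q((\nu+2)u+v)-Q(\nu u-v)=4(\nu+1)\ip u{P(u+v)}$, and the right side has expectation $4(\nu+1)\|u\|_2^2$. Both arguments of $Q$ are $s$-sparse, so (\ref{P}) gives
$$0\le\E Q(\nu u-v)\le\theta\big((\nu+2)^2\|u\|_2^2+\E\|v\|_2^2\big)-4(\nu+1)\|u\|_2^2=\theta\,\E\|v\|_2^2-2\nu\|u\|_2^2 .$$
Finally, $2\nu=\theta\gamma^2\kappa$.
\end{proof}

\pf{Lemma \ref{basic}}
We use induction on $j=s-|H|$. Let $z=h_{H^C}$. If $z=0$, apply Lemma \ref{identity} with $v=0$. Suppose that $0<\|z\|_\infty\le\|z\|_1/j$; the second inequality always holds for $j=1$. Lemma \ref{round} with $\pi=j|z|/\|z\|_1$ gives a random vector $v$ with mean $z$ and $j$ nonzero entries of modulus $\|z\|_1/j$. Then $\|v\|_2^2=\|z\|_1^2/j$, and Lemma \ref{identity} gives (\ref{cz}). If $\|z\|_\infty>\|z\|_1/j$, add the index of a largest entry of $z$ to $H$. The rest of $z$ has $\ell_1$ norm at most $(j-1)\|z\|_1/j$. By induction, $\gamma^2\kappa\|h_H\|_2^2\le(j-1)\|z\|_1^2/j^2\le\|z\|_1^2/j$.

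For a pair, $\|h_T\|_2^2\ge k(1-t)^2$. So (\ref{cz}) with $H=T$ gives $\gamma(1-t)\le1+t$, and $t\ge-\eta/(1+\gamma)\ge-\eta$.\qed

\vspace{3mm}
To prove Lemmas \ref{column} and \ref{core}, fix constants $\lambda$ and $\alpha$ with
$$\mu<\lambda<\min\{1,\kappa\},\qquad\alpha=(1-\lambda)^2/4 .$$
We choose $k_0$ sufficiently large, and then $\eps_0$ sufficiently small. A pair is \emph{tight} if $\eps\le\eps_0$. In the estimates for tight pairs, the implied constants do not depend on $\eps_0$.

\begin{Lemma}\label{shape}
There is a constant $\beta_0\in[\mu,1)$ such that every tight pair admits a set $L\subseteq T^C$ and an integer $j$ with the properties below. We write
$$H=T\cup L,\quad u=h_H,\quad z=h_{H^C},\quad Z=\|z\|_1,\quad k_1=|H|,\quad r_1=s-k_1,\quad r_2=r_1+j .$$
\begin{itemize}
\item[(i)] $\sum_{i\in T}(|h_i|-1)^2+|L|+\|h_L\|_1+\|h_L\|_2^2=O(\eps k)$. Consequently $k_1$, $\|u\|_2^2$, $Z$ and $\kappa r_1$ all equal $k(1+O(\eps))$.
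\item[(ii)] $1\le j\le k/2$, $\ k=O(j)$, $\ r_2\|z\|_\infty\le Z$, and $\mu^2r_1(r_2-1)\le\beta_0(k_1-j)(k_1-1)$.
\item[(iii)] If $k\ge k_0$, then $\|z\|_\infty\le\lambda$.
\end{itemize}
\end{Lemma}
\begin{proof}
By (\ref{cz}), $\|h_T\|_2^2\le k(1+t)^2/\gamma^2=k(1+O(\eps))$. As $\|h_T\|_1=k(1-t)$, the sum over $T$ in (i) is $O(\eps k)$.

\emph{Case $k\ge k_0$.} Let $L=\{i\notin T:|h_i|>\lambda\}$, so that (iii) holds. For $J\subseteq L$ with $|J|=xk<r$, inequality (\ref{cz}) for the set $T\cup J$ gives
\begin{equation}\label{J}
\gamma^2(1-\kappa x)\Big((1-t)^2+\frac{\|h_J\|_2^2}k\Big)\le\Big(1+t-\frac{\|h_J\|_1}k\Big)^2 .
\end{equation}
The quantity squared on the right is nonnegative and at most $1+t-\lambda x$. Hence $(1-\kappa x)(1+\lambda^2x)\le(1-\lambda x)^2+O(\eps)$, that is,
$$(\lambda^2+2\lambda-\kappa)x-(1+\kappa)\lambda^2x^2\le O(\eps).$$
The coefficient of $x$ is positive because $\lambda>\mu$. So there is a constant $x_0\in(0,1/\kappa)$ such that $x\le x_0$ implies $x=O(\eps)$. If $|L|>x_0k$, we could choose $|J|=\lfloor x_0k\rfloor\ge x_0k/2$, which is impossible for small $\eps_0$. Thus $|L|\le x_0k$, and so $|L|=O(\eps k)$. Now (\ref{J}) with $J=L$ gives
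$$(1-O(\eps))\big(1+\|h_L\|_2^2/k\big)\le\big(1+t-\|h_L\|_1/k\big)^2,$$
which bounds both norms of $h_L$ as claimed in (i).

Since $\lambda(a-1)<1$ and $\mu(a-1)<1$, we can fix a constant $\tau\in(0,1/4)$ with
$$\lambda(a-1+\tau)<1,\qquad\frac{\mu^2(a-1)(a-1+\tau)}{1-\tau}<1 .$$
Take $j=\lceil\tau k\rceil$. Up to $O(\eps+1/k)$, the two left sides equal $r_2\lambda/Z$ and $\mu^2r_1(r_2-1)/((k_1-j)(k_1-1))$. This proves (ii).

\emph{Case $3\le k<k_0$.} Take $L=\emptyset$ and $j=1$. Here $r\ge2$, because $r>k/3$. If some $i\notin T$ had $|h_i|>Z/(r+1)$, then (\ref{cz}) for $T\cup\{i\}$ would give
$$(r-1)\big((r+1)^2+k\big)\le r^3+O(\eps).$$
The left side exceeds $r^3$ by $r^2-r-1+k(r-1)\ge1$, so this is impossible for small $\eps_0$. Also $\mu r=k/(\mu+2)$, so $\mu^2r^2/(k-1)^2\le9/16$. This proves (ii).
\end{proof}

Fix a tight pair, with the notation of Lemma \ref{shape}, and let $\sigma=\operatorname{sign}(h)$. By (ii), we may apply Lemma \ref{round} to $\pi=r_2|z|/Z$. Let $R$ be the resulting set, and put
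$$\bar v=\frac Z{r_2}\sigma_R,\qquad\text{so that}\qquad\E\bar v=z,\qquad|R|=r_2\le s-k/2 .$$
A \emph{refinement} is a random vector $v=(Z/r_1)\sigma_{R'}$ with $R'\subseteq R$, $|R'|=r_1$ and $\E[v\mid R]=\bar v$.

We also use uniform thinning. Let $x$ be supported in a set of size $N$, where $j<N\le s$. Set $j$ uniformly chosen coordinates of this set to zero, multiply by $N/(N-j)$, and call the result $x'$. Then $\E x'=x$, $\E(x_i')^2=\frac N{N-j}x_i^2$, and $\E x_i'x_l'=\frac{N(N-j-1)}{(N-j)(N-1)}x_ix_l$ for $i\ne l$. Therefore
\begin{equation}\label{thin}
0\le\E Q(x'-x)=\frac j{(N-j)(N-1)}\big(ND(x)-Q(x)\big).
\end{equation}
The next lemma bounds the variance of every refinement in terms of the head. It does so by giving up $j$ head coordinates in exchange for $j$ tail coordinates.

\begin{Lemma}\label{var}
Every refinement $v$ satisfies $\E Q(\nu u-v)=O(\eps k)$ and
\begin{equation}\label{variance}
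\E Q(v-\bar v)\le\frac{\mu^2j}{(k_1-j)(k_1-1)}\big(k_1D(u)-Q(u)\big)+O(\eps k).
\end{equation}
\end{Lemma}
\begin{proof}
We have $\|v\|_2^2=Z^2/r_1=\kappa k(1+O(\eps))$, so the first claim follows from Lemma \ref{identity}. Since $\E[v\mid R]=\bar v$,
$$\E Q(\nu u-\bar v)+\E Q(v-\bar v)=\E Q(\nu u-v)=O(\eps k).$$
Let $u'$ be a uniform thinning of $u$ on $H$, independent of $R$. The vector $\nu u'-\bar v$ has at most $k_1-j+r_2=s$ nonzero entries. Hence
$$0\le\E Q(\nu u'-\bar v)=\E Q(\nu u-\bar v)+\nu^2\,\E Q(u'-u).$$
Subtract these relations, and use (\ref{thin}) and $\nu\le\mu$.
\end{proof}

\pf{Lemma \ref{column}}
Both claims are trivial when $\eps>\eps_0$, so let the pair be tight. Fix $\xi>0$ with $\beta:=(1+\xi)\beta_0<1$. For $x\ge0$ we have $x^2\le(1+\xi)x+(1+1/\xi)^2(x-1)^2$. So Lemma \ref{shape}(i) gives
\begin{equation}\label{Du}D(u)\le(1+\xi)k\ip dp+O(\eps k).\end{equation}

Let $v$ be the uniform thinning of $\bar v$ on $R$, which is a refinement. Since $r_2\E D(\bar v)=Z\ip d{|z|}$, formula (\ref{thin}) gives
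$$\E Q(v-\bar v)=\frac j{r_1(r_2-1)}\big(Z\ip d{|z|}-\E Q(\bar v)\big).$$
Insert this in (\ref{variance}) and multiply by $r_1(r_2-1)/j=O(k)$. Since $k_1D(u)\ge Q(u)$ by (\ref{thin}), Lemma \ref{shape}(ii) yields
\begin{equation}\label{taild}
Z\ip d{|z|}\le\E Q(\bar v)+\beta_0\big(k_1D(u)-Q(u)\big)+O(\eps k^2).
\end{equation}
The form $Q$ is convex on the coordinates $R$, and also on the $s$ coordinates $H\cup R'$. Writing $v=\nu u+(1-\nu)\frac{v-\nu u}{1-\nu}$, we get
$$\E Q(\bar v)\le\E Q(v)\le\nu Q(u)+\frac{\E Q(\nu u-v)}{1-\nu}\le\beta_0Q(u)+O(\eps k).$$
Thus (\ref{taild}) becomes $Z\ip d{|z|}\le\beta_0k_1D(u)+O(\eps k^2)$. Dividing by $k^2$, and using (\ref{Du}) and Lemma \ref{shape}(i), we obtain the first claim.

For the second claim, the Cauchy--Schwarz inequality on $H\cup R'$ gives
$$\|u\|_2^2=\ip u{Ph}=\E\ip u{P(u+v)}\le\sqrt{Q(u)}\sqrt{\|u\|_2^2+Z^2/r_1}.$$
Hence $Q(u)$ is at least a constant multiple of $k$. So $D(u)\ge Q(u)/k_1$ is at least a positive constant, and (\ref{Du}) completes the proof.\qed

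\pf{Lemma \ref{core}}
Both claims are trivial when $\eps>\eps_0$. For a tight pair, the bound on $|K|$ follows from Lemma \ref{shape}(i). It remains to bound $q(W)$ for a tight pair. We may assume that all pairs of the family are tight, as the others have empty cores.

\emph{Step 1: $Q$ is small on balanced vectors supported in $R$.} Let
$$\Gamma(R)=\max\{Q(y):\ \operatorname{supp}y\subseteq R,\ \|y\|_\infty\le2,\ \ip y\sigma=0\}.$$
By Lemma \ref{shape}, there is a constant $c_2>0$ with $2c_2\le\min\{Z/r_2,\ Z/r_1-Z/r_2\}$. Given $R$, take a maximizer $y$, and put $x=\bar v\pm c_2y$ with a uniform random sign. The numbers $r_1\sigma_ix_i/Z$, $i\in R$, lie in $[0,1]$ and sum to $r_1$. Applying Lemma \ref{round} to them gives a refinement $v$ whose mean, given $R$ and the sign, is $x$. By Jensen's inequality, $\E[Q(v-\bar v)\mid R]\ge c_2^2\Gamma(R)$. Now (\ref{variance}), (\ref{Du}) and $Q(u)\ge0$ give
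\begin{equation}\label{Gamma}\E\Gamma(R)=O\big(k(\eps+\ip dp)\big).\end{equation}

\emph{Step 2: the vectors of the family on $R$.} Fix $R$, and let $F$ be the positive semidefinite square root of the principal submatrix $P_{RR}$. Let $h'$ be a vector of the family. By Lemma \ref{shape}(i) and (iii), $\|h'\|_2^2=O(k)$. Split $h'$ into blocks of $\lfloor k/2\rfloor$ entries, in order of decreasing modulus. The $\ell_2$ norms of the blocks sum to at most $\|h'\|_2+\|h'\|_1/\sqrt{\lfloor k/2\rfloor}=O(\sqrt k)$. A block and $R$ together have at most $s$ coordinates. Applying the Cauchy--Schwarz inequality to each block, we get, for all $y$ supported in $R$,
$$|\ip y{h'}|=|\ip y{Ph'}|\le O(\sqrt k)\,\|Fy\|_2 .$$
Hence $h'_R$ lies in the range of $F$, and $\|F^+h'_R\|_2=O(\sqrt k)$, where $F^+$ is the pseudoinverse. By linearity, all the vectors $F^+h'_R$ lie in one subspace of $\R^R$ of dimension at most $M$. Let $\Pi$ be the orthogonal projector onto it.

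For $i\in R$ put $y^i=\sigma_{\{i\}}-\sigma_R/r_2$. Then
$$\sigma_ih_i'-\frac{\ip{\sigma_R}{h'}}{r_2}=\ip{y^i}{h'}=\ip{\Pi Fy^i}{F^+h'_R},$$
and therefore
\begin{equation}\label{point}|h_i'|\le\frac{\|h'_R\|_1}{r_2}+O(\sqrt k)\,\|\Pi Fy^i\|_2 .\end{equation}
For any choice of signs, $y=\sum_{i\in R}\pm y^i$ satisfies $\|y\|_\infty\le2$ and $\ip y\sigma=0$. Thus $\sum_{i\in R}|\ip{Fy^i}\zeta|\le\sqrt{\Gamma(R)}\,\|\zeta\|_2$ for every $\zeta$. We average over a standard Gaussian vector $\zeta$ in the range of $\Pi$, as in the usual estimates of summing norms, and obtain
\begin{equation}\label{sum}\sum_{i\in R}\|\Pi Fy^i\|_2=O\big(\sqrt{M\Gamma(R)}\big).\end{equation}

\emph{Step 3: averaging over $R$.} For a vector $h'$ of the family, Lemma \ref{shape}(i) and (iii) give $\sum_l(|h_l'|-\lambda)_+\le(1-\lambda+O(\sqrt{\eps_0}))k$. Since $\|z\|_\infty\le\lambda$, it follows that
\begin{equation}\label{avg}
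\frac{\ip{|z|}{|h'|}}Z\le\lambda+\lambda(1-\lambda)+O(\sqrt{\eps_0})=1-4\alpha+O(\sqrt{\eps_0})\le1-3\alpha .
\end{equation}
For each $i\in W$ choose, before drawing $R$, a pair of the family whose core contains $i$, and let $h^i$ be its vector. For $i\in W\cap R$, inequality (\ref{point}) gives
$$1-\alpha\le\frac2{r_2}+\frac1{r_2}\sum_{l\in R\setminus\{i\}}|h^i_l|+O(\sqrt k)\,\|\Pi Fy^i\|_2 .$$
We have $2/r_2\le\alpha$ because $k_0$ is large. Sum over $i\in W\cap R$ and take expectations. Using $\Prob(i,l\in R)\le\pi_i\pi_l$ and $\pi_l/r_2=|z_l|/Z$, together with (\ref{sum}) and (\ref{avg}), we get
$$(1-2\alpha)\pi(W)\le(1-3\alpha)\pi(W)+O\big(\sqrt{kM\,\E\Gamma(R)}\big).$$
By (\ref{Gamma}), $\pi(W)=O\big(k\sqrt{M(\eps+\ip dp)}\big)$. The claim follows, since $q(W)\le Z\pi(W)/(kr_2)+O(\eps)$.\qed

\pf{Theorem \ref{main}}
Let $\eta=cg\le3c$, so that (\ref{hyp}) holds. Suppose that $\mar(\omega^*)\le\eta$. We show that, when $c$ is small enough,
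\begin{equation}\label{goal}g=O(\eta),\end{equation}
with an implied constant independent of $c$. For small $c$ this is a contradiction.

Take the random pair of Lemma \ref{dual}, and put $\bar p=\E p$ and $\bar q=\E q$. Since $t\ge-\eta$,
\begin{equation}\label{bal}
\E\eps\le3\eta,\qquad\ip f{\bar p}\le\ip f{\bar q}+6\eta\quad\text{for all }f\in[0,1]^n .
\end{equation}

\emph{The term $1/k$.} Taking $f=d$ and using Lemma \ref{column}, we get $\ip d{\bar p}\le\beta\ip d{\bar p}+O(\eta)$. Hence
\begin{equation}\label{dp}\ip d{\bar p}=O(\eta).\end{equation}
The second part of Lemma \ref{column} now gives $1/k=O(\eta)$. This proves (\ref{goal}) for $k<k_0$, since $g\le3$. Let $k\ge k_0$ from now on.

\emph{The term $1/(n-m)$.} Let $K$ be the core of the random pair, and put $\rho_i=\Prob(i\in K)/k$. Entries in a core have modulus at least $1/2$, so $\rho_i\le2\bar p_i$. By Lemma \ref{core} and (\ref{bal}), $1\ge\|\rho\|_1\ge1-O(\eta)\ge3/4$ for small $c$. Let $W$ and $M$ be as in Lemma \ref{core}. Apply (\ref{bal}) to the indicator of $W$, and then use Lemma \ref{core}, Jensen's inequality and (\ref{dp}). This gives
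\begin{equation}\label{cover}\rho(W)\le2\bar q(W)+12\eta=O\big(\sqrt{M\eta}\big).\end{equation}
For the family of all pairs we have $M=n-m$ and $\rho(W)\ge3/4$. Thus $1/(n-m)=O(\eta)$.

\emph{The term $k/m$.} Let $A=\{i:\rho_i\le1/(16m)\}$. Either $\rho(A^C)\ge1/4$ or $\rho(A)\ge1/2$.

Suppose that $\rho(A^C)\ge1/4$. Draw $M=\lceil16m/k\rceil$ independent copies of the random pair. Each $i\in A^C$ lies in one of their cores with probability $1-(1-k\rho_i)^M\ge1/2$. So for some outcome the union $W$ of the cores has $\rho(W)\ge1/8$. As $M\le17m/k$, (\ref{cover}) gives $k/m=O(\eta)$.

Suppose that $\rho(A)\ge1/2$. We compare trace and rank, as in the proof of the Welch bound. The matrix
$$G=\big(\sqrt{\rho_i\rho_l}\,(I-P)_{il}\big)_{i,l\in A}$$
is positive semidefinite of rank at most $m$, so $(\operatorname{tr}G)^2\le m\|G\|_F^2$. By (\ref{dp}), $\operatorname{tr}G\ge1/2-\ip d\rho\ge3/8$ for small $c$. The diagonal contributes at most $\sum_{i\in A}\rho_i^2\le1/(16m)$ to $\|G\|_F^2$. For the other entries, fix $i$ and let $S=K\cup\{i\}$. Since $|S|\le s$, the eigenvalues of $P_{SS}$ lie in $[0,1]$, and so
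$$\sum_{l\in K}P_{il}^2\le\big((P_{SS})^2\big)_{ii}\le d_i .$$
Taking expectations gives $\sum_l\rho_lP_{il}^2\le d_i/k$. Hence the off-diagonal entries contribute at most $\ip d\rho/k=O(\eta/k)$. Altogether $9/64\le1/16+O(m\eta/k)$, and again $k/m=O(\eta)$.

This proves (\ref{goal}). Therefore $\mar(\omega^*)>\eta$ for a sufficiently small constant $c$, and Lemma \ref{stable} gives exact recovery.\qed

\pf{Theorem \ref{explicit}}
By Lemma \ref{column}, there is a constant $C_1>0$ such that every pair satisfies $\ip d{p-q}\ge(1-\beta)c_1/k-C_1\eps$. Let $c_0=\min\{1/2,2/C_1\}$. The weight in the statement is $\omega=\mathbf1-c_0d\in[1/2,1]^n$, and
$$\ip\omega{q-p}=2\eps-4\eta+c_0\ip d{p-q}\ge\frac{c_0(1-\beta)c_1}k-4\eta .$$
This is at least $\eta=c'/k$ if $c'=\min\{1/2,\ c_0(1-\beta)c_1/5\}$.\qed

\pf{Lemma \ref{design}}
The notation introduced in this proof is local to it. We take $M_0$ sufficiently large. Let $a_0$ be the denominator of $a$, and put
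$$B=a_0\begin{pmatrix}a-1&a\\a-1&a-1\end{pmatrix},\qquad\phi=\begin{pmatrix}\sqrt a\\\sqrt{a-1}\end{pmatrix},\qquad\psi=\begin{pmatrix}\sqrt{a-1}\\\sqrt a\end{pmatrix}.$$
The entries of $B$ are positive integers. Since $1/\mu=a-1+\sqrt{a(a-1)}$,
\begin{equation}\label{perron}\mu B\phi=a_0\phi,\qquad\mu B^T\psi=a_0\psi .\end{equation}
Fix a power of two $N\ge2aa_0$ and an $N\times N$ Hadamard matrix with entries $\pm1$.

\emph{Step 1: an incidence structure.} For each type $\chi\in\{1,2\}$, take $a_0$ groups of $\lceil\psi_\chi M\rceil$ \emph{labels} each, and $X_\chi=\lceil\psi_\chi M\rceil\lfloor k/N\rfloor$ \emph{cells}. Labels will index null vectors, and each cell will consist of $N$ coordinates. A cell of type $\chi$ has $a_0$ \emph{head slots}, one for each group of type $\chi$; such a slot admits the labels of its group. For $\chi'=1,2$, the cell also has $B_{\chi\chi'}$ \emph{tail slots}, which admit all labels of type $\chi'$. There are at most $2aa_0\le N$ slots in a cell. We number them by distinct $j\in\{1,\dots,N\}$, in the same way for all cells of a type.

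Choose a prime $\wp\in[M,2M]$, and number the cells of type $\chi$ by $x=0,\dots,X_\chi-1$. To fill slot $j$, sort these cells by the value of
$$f_j(x)=\big(x+j\lfloor x/\wp\rfloor\big)\bmod\wp .$$
Cut the sorted list into runs whose lengths differ by at most one, with one run for each admitted label. Put that label in slot $j$ of every cell of its run.

A run has $O(k)$ cells, and every level set of $f_j$ has at least $\lfloor X_\chi/\wp\rfloor=\Theta(k)$ cells. So a run meets $O(1)$ level sets. For $j\ne j'$, the values $f_j(x)$ and $f_{j'}(x)$ determine $x$ modulo $\wp^2$, because $\wp>N$. Hence two runs for different slots share $O(X_\chi/\wp^2+1)=O(k/M)$ cells. It follows that two labels occur together in $O(k/M)$ cells, and that a given label occurs more than once in $O(k/M)$ cells. Whenever a label occurs more than once in a cell, we empty its tail slots in that cell. As the head slots of a cell hold different labels, each label now occurs at most once in each cell.

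Each label occupies exactly $\lfloor k/N\rfloor$ head slots. By (\ref{perron}), the number of tail slots occupied by a label of type $\chi'$ is
$$\sum_\chi B_{\chi\chi'}\frac{X_\chi}{a_0\lceil\psi_{\chi'}M\rceil}+O(k/M)=\frac k{N\mu}+O(k/M).$$

\emph{Step 2: the null vectors.} For each label $l$ define a vector $h^l$ as follows. On a cell in which $l$ occupies slot $j$, it equals the $j$th Hadamard row, multiplied by $1$ for a head slot and by $\mu$ for a tail slot. Elsewhere it is zero. Let $T_l$ be the set of coordinates where $|h^l_i|=1$. The vectors $h^l$ are pairwise orthogonal, and
$$|T_l|\le k,\qquad\|h^l\|_2^2=(1+\mu)k+O(k/M).$$
Their span $V$ has dimension $O(M)$, and there are $O(Mk)$ coordinates.

Let $\chi(l)$ denote the type of $l$, and let $\omega$ be any weight. In the sum
$$\sum_l\phi_{\chi(l)}\Big(\|\omega\circ h^l_{T_l}\|_1-\|\omega\circ h^l_{T_l^C}\|_1\Big),$$
the coefficient of $\omega_i$, for $i$ in a cell of type $\chi$, is at least $a_0\phi_\chi-\mu(B\phi)_\chi=0$. So some term of the sum is nonnegative. Hence every matrix with null space $V$ fails the WNSP for $\omega$.

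\emph{Step 3: the RIC.} Let $\Pi$ be the orthogonal projector onto $V$, and let $|S|\le s$. The largest eigenvalue of $\Pi_{SS}$ equals that of the Gram matrix
$$A_{ll'}=\frac{\ip{h^l_S}{h^{l'}_S}}{\|h^l\|_2\|h^{l'}\|_2}.$$
Since $\|h^l_S\|_2^2\le k+\mu^2r=\vartheta_0(1+\mu)k$, we have $A_{ll}\le\vartheta_0+O(1/M)$. By Step 1, $|A_{ll'}|=O(1/M)$ for $l\ne l'$. Each coordinate lies in the support of at most $N$ of the vectors, so $\sum_{l,l'}|A_{ll'}|=O(1)$. Consequently the off-diagonal part of $A$ has Frobenius norm $O(M^{-1/2})$, and the set $J=\{l:A_{ll}>\vartheta_0/2\}$ has $O(1)$ elements. For a unit vector $y$ we obtain
\begin{align*}
\ip y{Ay}&\le\big(\vartheta_0+O(M^{-1})\big)\|y_J\|_2^2+O(M^{-1/2})\|y_J\|_2\|y_{J^C}\|_2+\big(\vartheta_0/2+O(M^{-1/2})\big)\|y_{J^C}\|_2^2\\
&\le\vartheta_0+O(M^{-1}).
\end{align*}
In the last step we bounded the middle term by $O(M^{-1})+(\vartheta_0/4)\|y_{J^C}\|_2^2$. The matrix $\Phi_V$ of (\ref{proj}), with $\vartheta=\vartheta_0+O(1/M)<1$, has all the required properties.\qed

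\pf{Theorem \ref{sharp}}
Let $M=\lfloor c_3/g\rfloor$, where $c_3\in(0,1)$ is a small constant. If $M<M_0$, then $Cg\ge1$ for large $C$. In that case the matrix $[I_m\ \ 0]$ suffices, since it has $\delta_s=1$ and a zero column.

Otherwise $M_0\le M\le c_3\min\{k,\ m/k,\ n-m\}$. For small $c_3$, the matrix $\Phi^{(0)}$ of Lemma \ref{design} has size $m_0\times n_0$ with $n_0\le m/2$ and $n_0-m_0\le n-m$. Put $m_1=m-m_0$ and $n_1=n-n_0$, so that $m/2\le m_1\le n_1$.

We use the following standard fact \cite{BDDW}, \cite[Ch.~9]{FR}. There is an absolute constant $C'$ such that, if $s\le n_1$ and $m_1\ge C's\log(en_1/s)$, an $m_1\times n_1$ matrix with independent $N(0,1/m_1)$ entries has $\delta_s\le1/2$ with positive probability. These conditions hold when $C$ is large, and the Gaussian matrix has rank $m_1$ almost surely. Let $\Phi^{(1)}$ be an outcome with both properties.

The block diagonal matrix with blocks $\Phi^{(0)}$ and $\Phi^{(1)}$ has size $m\times n$ and rank $m$. Its RIC is the larger of the two RICs, and $1/2<\sqrt{(a-1)/a}$. Since $1/M=O(g)$, it satisfies the stated bound. It fails the WNSP for every weight because $\Phi^{(0)}$ does.\qed

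\end{document}
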